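# The Price of Inversion: Lower Bounds for Differentially Private Heavy-Hitter Detection from Additive Shares

Claude

*Autonomous unpublished manuscript*

***Abstract*—The hash-prune-invert (HPI) protocol of Balle et al. lets two servers find heavy hitters with an error margin independent of the domain size $d$. It recovers each item from additive shares of a sum of client payloads, using a generic secure computation whose size grows with $\log d$. We ask whether a better payload, better noise, or more interaction could replace that computation.**

Suppose the servers work only from additive shares of deterministic $w$-bit payloads, and each server's view is statistically $(\varepsilon,\delta)$-differentially private, where $\varepsilon\le1$ and $\delta\le\min\{2^{-12},(\varepsilon/\log d)^2\}$. We prove that one of three costs must be paid: the protocol uses $\Omega(\log d)$ oblivious transfers, the payload has $\Omega(\log^2d/\log\frac1\delta)$ bits, or an item needs
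$$\Omega\Big(\frac{\log d}{\varepsilon}\sqrt{\frac{\log(1/\delta)}{w}}\Big)$$
holders to be recovered. The servers' rounds, communication, and running time are unrestricted. For payloads of near-linear length, such as HPI's, the first and third bounds are tight up to logarithmic factors when $d$ is large.

We prove a similar bound for protocols, such as GaussTrie, that open adaptively chosen sums. It requires fresh noise in each opening, but allows that noise to have any distribution and any correlations between coordinates.

## 1. Introduction

In two-server *heavy-hitter detection*, $n$ clients hold items from a domain of size $d$. Two non-colluding servers must report every item held by more than $t+\Delta$ clients and no item held by fewer than $t$. A trusted curator can do this under $(\varepsilon,\delta)$-differential privacy (DP) with *error margin* $\Delta=O(\frac1\varepsilon\log\frac1\delta)$, however long the items are [4].

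Balle et al. [1] give two protocols that follow Prio [3] and Poplar [2] in having the servers sum additive shares. In GaussTrie, each server adds noise to its share and publishes the result. This is cheap, but the margin grows as $\sqrt{\log d}$. HPI removes that growth by first finding heavy hashes and then *inverting* them. For inversion, each client shares a payload of $2\log d$ counters that encodes its item. The servers feed their shares of the summed payloads to a secure computation, PrunedInvert, which releases the item only if it is stable.

PrunedInvert is the only part of HPI that calls for oblivious transfer (OT), and it is not obvious that it should. If the payload is a one-hot vector of length $d$, each server can add truncated Laplace noise locally, and the margin is again $O(\frac1\varepsilon\log\frac1\delta)$. So long payloads can replace secure computation. This suggests a question:

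*Can a short payload do the same, if the servers may use any noise and any amount of interaction?*

### 1.1. Our Contributions

We show that it cannot, for deterministic payloads and statistical privacy. Write $L=\log d$ and $\ell=\log(1/\delta)$, and let $T\approx t+\Delta$ be the number of holders needed to recover an item. We assume $\varepsilon\le1$ and $\delta\le2^{-12}$ throughout.

- **Arbitrary protocols on shared payloads** (Section 4). Let the payload have $w$ bits, and let $\delta\le(\varepsilon/L)^2$. A protocol that uses $s$ bit-OTs and fails with probability $\beta$ satisfies
$$(1-\beta)L\le s+1+O\big(1+\varepsilon T/\ell\big)\sqrt{w\ell}.$$
The same holds if $s$ also counts bits published by an ideal secure computation of any size. In particular, it does not suffice to make the pruning decision securely and then invert by other means.
- **Adaptive noisy sums** (Section 5). Suppose a protocol opens noisy sums of total length $R$, chosen adaptively, with fresh noise of any distribution in each opening. If $\delta\le1/T^2$, a similar inequality holds with $R$ in place of $w$. So no choice of queries or noise removes the $\sqrt{\log d}$ from GaussTrie at the same communication cost.

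Table 1 compares these bounds with protocols. They concern $t+\Delta$, so they bound the margin itself when the threshold $t$ is smaller than half the bound. We do not know whether payloads of quadratic length suffice (Section 6).

| | Holders $T$ | Payload $w$ | Bit-OTs |
|---|---|---|---|
| PrunedInvert [1] | $\ell/\varepsilon$ | $L\log T$ | $L\log T+\mathrm{poly}(T)$ |
| Noisy codeword | $\sqrt{L\ell}/\varepsilon$ | $L\log T$ | $0$ |
| Noisy one-hot vector | $\ell/\varepsilon$ | $d\log T$ | $0$ |
| **One of these is necessary** | $(L/\varepsilon)\sqrt{\ell/w}$ | $L^2/\ell$ | $L$ |

TABLE 1: Costs of recovering one heavy hitter with statistical privacy against a passive server, omitting constants. The first three rows are explained in Section 6. The last is Corollary 6.

### 1.2. Other Related Work

Packing arguments give $T=\Omega(L/\varepsilon)$ for pure DP [5], and a bound proportional to $\sqrt L$ for concentrated DP [6]. The latter is the closest earlier bound, and it covers Gaussian noise. Neither applies to approximate DP, where bounded noise can outperform Gaussian noise [7].

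Gascón et al. [8] prove communication bounds for heavy-hitter recovery from linear sketches, without DP. Asi et al. [9] prove lower bounds for private selection from a Gaussian aggregation oracle. Cheu and Yan [10] prove lower bounds for non-interactive multi-server protocols. For inner products, McGregor et al. [11] separate statistical from computational two-party DP, and Haitner et al. [12] show that accurate protocols imply key agreement. In those two works each party sees its part of the data in the clear, which makes heavy-hitter detection easy.

Our proofs borrow several ideas. Claim 8 is the entropy inequality of Kaimanovich and Vershik [13], and bounding the entropy increments of a random walk by pigeonhole is standard in that literature. The balance between a cost that grows with a number of summands and one that shrinks with it comes from a sumset bound of Gyarmati, Hennecart, and Ruzsa [14]. Lemma 12 uses conditionally independent resampling, as in entropic sumset theory [15]. Counting OTs through a monotone information measure follows [16].

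## 2. Definitions and Notation

Logarithms are base 2, and all random variables in the lower bounds take finitely many values. We write $H$, $I$, and $D$ for entropy, mutual information, and relative entropy. We assume $L\ge16$, $0<\varepsilon\le1$, and $\ell\ge12$, and we set
$$k:=\lfloor\ell/(12\varepsilon)\rfloor,\qquad m:=\lceil T/k\rceil .$$
Then $k\ge\ell/(24\varepsilon)$ and $e^{k\varepsilon}\le2^{\ell/8}$. We fix a partition of the $T$ clients into *blocks* $B_1,\dots,B_m$ of size at most $k$.

### 2.1. Differential Privacy

Two distributions are $(\varepsilon,\delta)$-*close* if $P(E)\le e^\varepsilon Q(E)+\delta$ for every event $E$, and likewise with $P$ and $Q$ exchanged. Two datasets are *neighbors* if they differ in one client's item. We use group privacy in the following form. If $P$ and $Q$ are joined by a chain of at most $j$ such closeness relations, then
$$P(E)\le e^{j\varepsilon}Q(E)+\min\{j,1/\varepsilon\}\,e^{j\varepsilon}\delta.\tag{1}$$

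A protocol may use public coins, for example to pick a hash function. As in [1], privacy must hold for every value of these coins. We therefore fix them to their most accurate value.

### 2.2. Detection and Inversion

**Definition 1.** A protocol for $T$ clients *inverts with error rate $\beta$* if, when all clients hold the same uniformly random $X\in[d]$, it outputs $X$ with probability at least $1-\beta$.

Privacy is still required for all neighbors in $[d]^T$. A detection protocol with threshold $t$, margin $\Delta$, and $n>t+\Delta$ clients gives an inversion protocol with $T=\lfloor t+\Delta\rfloor+1$. We set aside one item of the domain, give it to the other $n-T$ clients, and delete it from the output.

### 2.3. Setting and Threat Model

Our bounds need privacy only against a passive adversary, so they also hold against an active one.

**Definition 2** (Share-based protocol). Let $G$ be a finite abelian group and let $e_1,\dots,e_T:[d]\to G$ be encodings.

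- Server 0 receives a uniform $a\in G$, and server 1 receives $b=\sum_ie_i(x_i)-a$.
- Server $j$ also receives randomness $\rho_j$. The pair $(\rho_0,\rho_1)$ may be correlated, but is independent of the inputs and shares.
- The servers and a *trusted evaluator* take turns appending messages, possibly empty, to a transcript $\Pi$. A server's message is a function of its share, its randomness, and the transcript so far.
- The evaluator sees both shares and the transcript, and has its own coins. The length of each of its messages is determined by the preceding transcript, and these lengths total at most $g$ bits.
- Server 0 computes the output from $(a,\rho_0,\Pi)$.

The protocol is *private* if the laws of $(a,\Pi)$ on neighbors are $(\varepsilon,\delta)$-close, and so are the laws of $(b,\Pi)$. Its *secure budget* is $s=I(\rho_0;\rho_1)+g$. Write $e_B=\sum_{i\in B}e_i$. The protocol has *width* $w$ if, for each set $B$ of clients, the differences $e_B(x)-e_B(x')$ generate a subgroup with at most $2^w$ elements.

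A bit-OT can be run from a precomputed correlation with one bit of mutual information [17], so it adds one to $s$.

**Definition 3** (Open-sum protocol). The protocol builds a public transcript in a bounded number of steps, and its output is a function of that transcript. The transcript so far determines the type and parameters of the next step.

- An *opening* specifies a finite abelian group, encodings $e_i$ into it, and a distribution $\nu$ on it. It publishes $\sum_ie_i(x_i)+Z$ for a fresh $Z\sim\nu$.
- A *secure step* publishes a string of specified length, chosen by a trusted party that sees the inputs. These strings total at most $g$ bits.

The protocol is *private* if the laws of its transcript on neighbors are $(\varepsilon,\delta)$-close. Its *cost* is the expected sum of $\log(1/\nu(Z))$ over all openings, on the input of Definition 1.

The cost is the total entropy of the noise, so it is at most the expected number of opened bits.

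**Remark 4** (Scope). A protocol with $|G|\le2^w$ has width $w$. So does one in which the servers keep separate shares of each client's payload, if all clients use the same $w$-bit encoding.

Hashing first does not evade the definition. Suppose a protocol has error rate $1/8$ and uses a hash with range size $\mathrm{poly}(n)$. Hash values with fewer than an eighth of the average number of preimages cover at most an eighth of the domain. So the protocol has error rate at most $1/4$ on the preimages of some hash value that has at least $d/\mathrm{poly}(n)$ of them. Restrict the domain to those preimages. All counters that depend only on hashes become constants, which add nothing to the width. For HPI this leaves $w=O(L\log n)$.

The definitions do impose two restrictions. Privacy may not rely on secret client coins other than those used for sharing. Also, the outputs of a distributed point function are treated as uniform additive shares, and the keys are not otherwise used.

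## 3. Technical Overview

**Blurring one share.** Imagine handing server 0 a blurred copy $b+W$ of the other share. Here $W$ contains, for each block, the payloads of $K$ random items minus those of $K$ others. Whatever server 0 learns about $X$ is either already present in $b+W$ or reveals something further about $b$.

The first part is small when $K$ is large. Each block's true payload is one of $K+1$ interchangeable terms in a sum with at most $w$ bits of entropy. So all the blocks together reveal at most $mw/(K+1)$ bits about $X$.

The second part is small when $K$ is small. Adding a difference of payloads to one share and subtracting it from the other can be realized by a few changes of dataset, each hidden from one server. So a single term of $W$ accounts for at most $\ell$ bits.

Group privacy cannot extend this to all $mK$ terms, since its additive error would exceed 1. However, the share $b$ is uniform, so the quantity of interest is the entropy that $b$ gains from $W$, conditioned on the transcript. That gain is subadditive in the terms of $W$, and so is at most $mK\ell$. Taking $K\approx\sqrt{w/\ell}$ gives a total of $2m\sqrt{w\ell}$ bits.

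**Why PrunedInvert escapes.** The argument uses the fact that server 1 forms its messages from one share. A secure computation sees both. We show that each bit it publishes, and each bit of correlated randomness, adds at most one bit to the total.

**Adaptive sums.** In a trie, later queries concern only items that agree with what has been learned so far. Blurring with uniformly random items then has no effect. In Section 5 we blur each opening separately, with items drawn from the current posterior.

## 4. Share-Based Protocols

**Theorem 5** (Share-based inversion). *Let $\delta\le(\varepsilon/L)^2$. If a private share-based protocol of width $w$ and secure budget $s$ inverts with error rate $\beta$, then*
$$(1-\beta)L\le s+1+2m\sqrt{w\ell}.$$

**Corollary 6.** *Under the same assumptions, with $\beta\le1/4$, at least one of the following holds:*
$$s>\frac L4,\qquad w\ge\frac{L^2}{64\ell},\qquad T\ge\frac{L}{384\,\varepsilon}\sqrt{\frac\ell w}.$$

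*Proof.* If the first two fail, Theorem 5 gives $m\ge L/(8\sqrt{w\ell})>1$. Hence $T>(m-1)k\ge mk/2\ge m\ell/(48\varepsilon)$. $\square$

We prove Theorem 5 through four claims. Throughout, all clients hold the uniform item $X$. We write $S=\sum_ie_i(X)$ and $\Pi=(M_1,M_2,\dots)$.

### 4.1. Splitting What a Server Learns

**Claim 7.** *Let $W\in G$ be independent of $X$ and of the execution. Then*
$$I(X;a,\rho_0,\Pi)\le I(X;S+W)+\big[H(b+W\mid\Pi)-H(b\mid\Pi)\big]+s.$$

*Proof.* Put $\tilde b=b+W$. By the chain rule,
$$I(X;a,\rho_0,\Pi)\le I(X;a,\rho_0,\tilde b)+\sum_rI(X;M_r\mid a,\rho_0,\tilde b,\Pi_{<r}).\tag{2}$$
The first term equals $I(X;S+W)$, because $\tilde b=S+W-a$ and $(a,\rho_0)$ is independent of $(X,W)$. In the sum, the messages of server 0 contribute nothing, and those of the evaluator contribute at most $g$.

Let $M_r$ be a message of server 1. The pair $(X,a)$ determines $b$. Given $(a,b,\rho_0,\Pi_{<r})$, the message is independent of $(X,W)$. Its term in (2) is therefore at most
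$$H(M_r\mid\tilde b,\Pi_{<r})-H(M_r\mid a,b,\rho_0,\Pi_{<r}).$$
Since $H(M_r\mid b,\tilde b,\Pi_{<r})=H(M_r\mid b,\Pi_{<r})$, this equals
$$I(M_r;b\mid\tilde b,\Pi_{<r})+I(M_r;a,\rho_0\mid b,\Pi_{<r}).\tag{3}$$

The first terms in (3) sum to at most $I(\Pi;b\mid\tilde b)$. As $\tilde b$ is independent of $\Pi$ given $b$, this is $I(\Pi;b)-I(\Pi;\tilde b)$. Both $b$ and $\tilde b$ are uniform, so it equals $H(\tilde b\mid\Pi)-H(b\mid\Pi)$.

For the second terms, define $\Lambda_r=I(\rho_1;a,\rho_0\mid b,\Pi_{\le r})\ge0$, so that $\Lambda_0=I(\rho_0;\rho_1)$. If server 1 sends $M_r$, then $M_r$ is a function of $(b,\rho_1,\Pi_{<r})$, and the chain rule gives
$$\Lambda_{r-1}=I(M_r;a,\rho_0\mid b,\Pi_{<r})+\Lambda_r .$$
Otherwise $M_r$ is independent of $\rho_1$ given $(a,b,\rho_0,\Pi_{<r})$. For server 0 this is immediate. For the evaluator it holds because, once the shares are fixed, a transcript places separate constraints on its coins and on $(\rho_0,\rho_1)$. In both cases
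$$\Lambda_{r-1}=I(\rho_1;a,\rho_0,M_r\mid b,\Pi_{<r})\ge\Lambda_r .$$
So the second terms in (3) sum to at most $I(\rho_0;\rho_1)$. $\square$

**Claim 8** ([13]). *If $V_1,\dots,V_N$ are independent of each other and of $(b,\Pi)$, then*
$$H\Big(b+\sum_iV_i\,\Big|\,\Pi\Big)-H(b\mid\Pi)\le\sum_iI(V_i;b+V_i,\Pi).$$

*Proof.* Let $U=V_1+\dots+V_{i-1}$. By independence and data processing,
$$H(b+U+V_i\mid\Pi)-H(b+U\mid\Pi)=I(V_i;b+U+V_i,\Pi)\le I(V_i;b+V_i,\Pi).$$
Now sum over $i$. $\square$

### 4.2. The Cost of One Blurring Step

The next claim is the only place where privacy is used.

**Claim 9.** *Let $B$ be a block, and let $V=e_B(X')-e_B(X'')$ for fresh uniform items $X',X''$. Then $I(V;b+V,\Pi)\le\ell$.*

*Proof.* Let $P_v$ be the law of $(b+v,\Pi)$. We first compare $P_v$ with $P_0$ for a fixed $v=e_B(x')-e_B(x'')$.

Condition on $X=x$, which fixes $S$. For $u,u'\in G$, let $Q_{u,u'}$ be the law of $(z,\Pi)$ when $z\in G$ is uniform and the protocol runs on the shares
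$$a=S-z+u,\qquad b=z+u'.$$
Given $X=x$, the laws $P_0$ and $P_v$ are $Q_{0,0}$ and $Q_{v,-v}$. Put $p=e_B(x')-e_B(x)$ and $q=e_B(x'')-e_B(x)$, so that $v=p-q$. Move $(u,u')$ along the path
$$(0,0)\to(p,0)\to(p,-p)\to(p,\,q-p)\to(p-q,\,q-p).$$
The shares then sum to $S$, $S+p$, $S$, $S+q$, and $S$, in that order. Each of these is the payload sum of a valid dataset, in which block $B$ holds $x$, $x'$, or $x''$ and everyone else holds $x$. Consecutive datasets differ in at most $k$ clients, and in each case the sharing is uniform.

In the first and last moves $u'$ is unchanged. So $z$ is the same function of $b$ before and after the move, and privacy of $(b,\Pi)$ applies. In the middle two moves $u$ is unchanged. So $z$ is the same function of $a$, and privacy of $(a,\Pi)$ applies.

Thus $Q_{v,-v}$ and $Q_{0,0}$ are joined by at most $4k$ closeness relations. Applying (1) and averaging over $x$ gives, for every event $E$,
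$$P_v(E)\le2^{\ell/2}P_0(E)+\sqrt\delta/\varepsilon\le2^{\ell/2}P_0(E)+1/L.\tag{4}$$

By (4), the measure $\min\{P_v,2^{\ell/2}P_0\}$ has mass at least $1-1/L\ge1/2$. Write $O=(b+V,\Pi)$. Introduce a flag $F$ that is 0 when $O$ is drawn from this part of $P_V$, and 1 otherwise.

Given $F=0$ and $V=v$, the law of $O$ is pointwise at most $2^{\ell/2+1}P_0$. Hence $I(V;O\mid F=0)\le\ell/2+1$. Moreover $\Pr[F=1]\le1/L$, and $V$ takes at most $d^2$ values. Therefore
$$I(V;O)\le H(F)+I(V;O\mid F)\le1+(\ell/2+1)+\tfrac1L\cdot2L\le\ell.\qquad\square$$

### 4.3. What Survives the Blurring

For an integer $K\ge0$, take fresh independent uniform items $X'_{j,i},X''_{j,i}$ and set
$$W_j=\sum_{i=1}^K\big(e_{B_j}(X'_{j,i})-e_{B_j}(X''_{j,i})\big),\qquad W=\sum_{j=1}^mW_j .$$

**Claim 10.** $I(X;S+W)\le mw/(K+1)$.

*Proof.* The variables $e_{B_j}(X)+W_j$ sum to $S+W$ and are independent given $X$. So
$$I(X;S+W)\le\sum_jI\big(X;e_{B_j}(X)+W_j\big).$$
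By data processing, the $j$th term is at most $I(X;\Sigma)$, where $\Sigma=e_{B_j}(X)+\sum_ie_{B_j}(X'_{j,i})$.

The sum $\Sigma$ lies in a fixed coset of a subgroup of size at most $2^w$. It is a symmetric function of $K+1$ independent and identically distributed items. Mutual information is superadditive over independent variables, so $w\ge H(\Sigma)\ge(K+1)I(X;\Sigma)$. $\square$

*Proof of Theorem 5.* Fano's inequality gives $I(X;a,\rho_0,\Pi)\ge(1-\beta)L-1$. Apply Claim 7 to the $W$ just defined. Claim 10 bounds its first term, and Claims 8 and 9 bound its second term by $mK\ell$. Hence
$$(1-\beta)L-1\le\frac{mw}{K+1}+mK\ell+s.$$
Take $K=\lfloor\sqrt{w/\ell}\rfloor$. $\square$

## 5. Open-Sum Protocols

Theorem 5 counts every counter that the servers could consult, and a trie has about $d$ of those. The next theorem counts only the sums that are opened. Its condition on $\delta$ does not involve $d$.

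**Theorem 11** (Open-sum inversion). *Let $\delta\le1/T^2$ and $R\ge\ell$. If a private open-sum protocol of cost at most $R$ inverts with error rate $1/2$, then*
$$L\le g+4+8m\sqrt{R\ell}.$$
*In particular, if $g\le L/4$ and $R<L^2/(256\ell)$, then $T\ge\frac{L}{768\,\varepsilon}\sqrt{\ell/R}$.*

Binary GaussTrie finds one heavy hitter by opening $O(L)$ counts. With $O(\log n)$-bit counts, this is $O(L\log n)$ bits. When $L\gg\ell\log n$ and $\delta\le1/n^2$, every open-sum protocol of that cost with $g\le L/4$ has
$$t+\Delta=\Omega\Big(\frac1\varepsilon\sqrt{L\ell/\log n}\Big).$$
GaussTrie's margin for one heavy hitter is $O(\frac1\varepsilon\sqrt{L\ell\log L})$ at constant error rate [1, Theorems 6 and 7].

The proof rests on an inequality that does not mention privacy. If neither $Z$ nor $Z+V$ says much about $X$, then adding $V$ has a limited effect even after an arbitrary further shift $A$.

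**Lemma 12.** *Let $X$ and $Z$ be jointly distributed, with $Z$ in a finite abelian group. Let $V$ and $A$ be functions of $X$ with values in that group, and put $\iota=I(X;Z)+I(X;Z+V)$. For every integer $N\ge1$,*
$$I(X;Z+A+V)\le I(X;Z+A)+2N\iota+H(Z)/N.$$

Appendix A contains the proof. The lemma lets $Z$ depend on $X$, which allows us to condition away the events on which privacy fails.

*Proof of Theorem 11.* Fix an item $x_0$. Let $P$ be the law of $(X,\Pi)$ when all clients hold $X$. Let $Q_j$ be its law when block $B_j$ holds $x_0$ instead.

*Conditioning.* Let $F_j$ be the set of outcomes at which $P>2^{\ell/8+1}Q_j$. By (1),
$$P(F_j)\le P(F_j)/2+|B_j|\,\delta^{7/8}.$$
So $\sum_jP(F_j)\le2T\delta^{7/8}\le2\delta^{3/8}<1/4$.

Let $P'$ be $P$ conditioned on the output being $X$ and no $F_j$ occurring. That event has probability at least $1/4$, so
$$P'\le4P,\qquad D(P'\|P)\le2,\qquad D(P'\|Q_j)\le3+\ell/8.\tag{5}$$
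All information quantities below are taken under $P'$. The transcript now determines $X$, so $I(X;\Pi)=H(X)\ge L-2$.

*One opening.* Fix a transcript prefix after which an opening occurs, and condition on it. Put $V_j=e_{B_j}(X)-e_{B_j}(x_0)$. Up to a known constant, the opened value is $Y=Z+V_1+\dots+V_m$. Apply Lemma 12 with $V=V_j$ and $A=V_1+\dots+V_{j-1}$, for $j=1,\dots,m$. This gives
$$I(X;Y)\le I(X;Z)+\sum_{j=1}^m\Big(2N\big[I(X;Z)+I(X;Z+V_j)\big]+\frac{H(Z)}N\Big).\tag{6}$$

*Summing over openings.* We now average each term of (6) over prefixes and sum over openings. We use the fact that $I(X;U)$ is at most the average relative entropy between the law of $U$ given $X$ and any fixed distribution.

Given $X$ and the prefix, $Z=Y-\sum_iV_i$ has law $\nu$ under $P$. So $I(X;Z)$ is at most this opening's term in the chain rule for $D(P'\|P)$. By (5), these terms total at most 2.

Likewise, $Z+V_j=Y-\sum_{i\ne j}V_i$, and the right side has law $\nu$ under $Q_j$. So for each $j$ the terms $I(X;Z+V_j)$ total at most $3+\ell/8$.

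Finally, $H(Z)\le\mathbb E_{P'}\log(1/\nu(Z))$. Since $P'\le4P$, these terms total at most $4R$.

Secure steps contribute at most $g$ to $I(X;\Pi)$. Using $5+\ell/8\le\ell$, we obtain
$$L-2\le g+2+m(2N\ell+4R/N).$$
For $N=\lceil\sqrt{2R/\ell}\rceil$, the last factor is at most $2\ell+4\sqrt{2R\ell}\le8\sqrt{R\ell}$. The final assertion follows as in Corollary 6. $\square$

## 6. Tightness

We compare the bounds with three protocols, all built from known techniques.

**Without secure computation.** Encode each item with a binary code of length $M=O(L)$ that corrects a constant fraction of errors, and share the codeword over $\mathbb Z_{2T}$. Each server adds rounded Gaussian noise of deviation $\sigma=O(\sqrt{M\ell}/\varepsilon)$ to each coordinate and publishes the result. The other server's view is a post-processing of the Gaussian mechanism [18], so the protocol is private.

Let $T$ be a sufficiently large constant multiple of $\sigma$. By Chebyshev's inequality, each coordinate is then misread with an arbitrarily small constant probability. By Markov's inequality, decoding succeeds with probability at least $3/4$. This protocol has $s=0$, has $T=O(\sqrt{L\ell}/\varepsilon)$, and has width and cost $O(L\log T)$. For $L\gg\ell\log T$, its value of $T$ is within a factor $O(\sqrt{\log T})$ of both lower bounds.

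**With secure computation.** PrunedInvert achieves $T=O(\ell/\varepsilon)$ [1, Section 4.2]. For $T$ clients, its counters need $O(\log T)$ bits and its circuit has $O(L\log T)+\mathrm{poly}(T)$ gates. Evaluating that circuit against a passive adversary takes a constant number of bit-OTs per gate [19]. For large $L$, Corollary 6 shows that this is optimal up to a factor $O(\log T)$.

The bound counts OTs consumed by a statistically private protocol. It does not count public-key operations, which OT extension can reduce.

**With long payloads.** Let the payload be a one-hot vector. Each server adds discrete Laplace noise, truncated at $O(\ell/\varepsilon)$, to every coordinate. The largest coordinate identifies $X$ once $T$ exceeds four times the truncation bound. So $T=O(\ell/\varepsilon)$ and $s=0$ are possible with $w=O(d\log T)$, and some restriction on $w$ is needed.

Our bounds are therefore nearly tight for near-linear payloads, but they give nothing once $w$ exceeds $L^2/\ell$. We leave open whether a deterministic payload of length $\mathrm{poly}(\log d)$ can achieve $T=O(\ell/\varepsilon)$ with no secure budget.

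## Appendix A. Deferred Proof

*Proof of Lemma 12.* Given $X$, both $Z+A+V$ and $Z+A$ have entropy $H(Z\mid X)$. It therefore suffices to bound $H(Z+A+V)-H(Z+A)$.

*The walk.* Draw $Z_0$ from the law of $Z$, and continue as follows, with fresh randomness at each step.

- For odd $i$, draw $X_i$ from the law of $X$ given $Z=Z_{i-1}$, and set $Z_i=Z_{i-1}+V(X_i)$.
- For even $i$, draw $X_i$ from the law of $X$ given $Z+V=Z_{i-1}$, and set $Z_i=Z_{i-1}-V(X_i)$.

For odd $i$, the triple $(Z_{i-1},X_i,Z_i)$ has the law of $(Z,X,Z+V)$. For even $i$, it has the law of $(Z+V,X,Z)$. In particular, $Z_0,Z_2,Z_4,\dots$ is a stationary Markov chain.

Let $h_j=H(Z_{2j}\mid Z_0)$. Since $h_0=0$ and $h_N\le H(Z)$, some $j\in\{1,\dots,N\}$ has $h_j-h_{j-1}\le H(Z)/N$. Put $K=2j$. Then
$$I(X_1;Z_K\mid Z_0)\le I(X_1,X_2;Z_K\mid Z_0)=h_j-h_{j-1}\le H(Z)/N.\tag{7}$$
The chain rule and the Markov property, used forwards and then backwards, give
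$$I(X_2,\dots,X_K;Z_0,X_1)\le\sum_{i=2}^KI(X_i;Z_{i-1})=j\iota-I(X;Z),\tag{8}$$
$$I(X_1,\dots,X_K;Z_K)\le\sum_{i=1}^KI(X_i;Z_i)=j\iota.\tag{9}$$

*Two descriptions of one point.* Let $Y=Z_K+A(X_1)$. The difference between $Y$ and $Z_0+A(X_1)+V(X_1)$ is a function of $X_2,\dots,X_K$. By (8),
$$H(Y)\ge H(Y\mid X_2,\dots,X_K)\ge H(Z+A+V)-j\iota+I(X;Z).\tag{10}$$

The difference between $Y$ and $Z_0+A(X_1)$ is $W=Z_K-Z_0$. Since $Y$ is a function of $(Z_K,X_1)$,
$$H(Z+A)\ge H(Y\mid W)\ge H(Y)-I(W;Z_K)-I(W;X_1\mid Z_K).\tag{11}$$
Now $W$ is a function of $X_1,\dots,X_K$, so (9) gives $I(W;Z_K)\le j\iota$. By (7),
$$I(W;X_1\mid Z_K)=I(Z_0;X_1\mid Z_K)\le I(X_1;Z_0,Z_K)\le I(X;Z)+H(Z)/N.$$
Substituting these two bounds into (11) and combining with (10) yields
$$H(Z+A+V)-H(Z+A)\le2j\iota+H(Z)/N.$$
The lemma follows because $j\le N$. $\square$
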